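# One Mixing Coefficient Suffices: Minimax Rates for Sparse Time Series Regression and a Threshold at $\alpha=1/8$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free guarantees for the lasso on dependent data ask for mixing coefficients that decay at a prescribed speed. For stationary Gaussian processes, Wong, Li and Tewari obtain the iid rate when the $\alpha$-mixing coefficients are summable. We show that no decay is needed, and we determine exactly what a single coefficient is worth. Suppose that $\alpha(m)\le a$ at one lag $m$ and that the best linear predictor has $s$ nonzero coefficients out of $p$. With $T$ observations and $x=ms\log(ep/s)/T$ small, the minimax estimation error is of order $\sqrt x$ if $a<1/8$, of order $\sqrt{x\log(1/x)}$ if $a=1/8$, and of order $x^{1-4a}$ if $1/8<a<1/4$. Since $\alpha(m)\le1/4$ always, this covers every nontrivial bound. The lasso is optimal below the threshold. Above it, the lasso can lose a polynomial factor for every choice of penalty. A lasso with sinusoids added to the regressors is optimal in all three regimes. For linear processes with heavy tailed subweibull innovations, the lasso has the iid rate as soon as the angle between past and future exceeds $45^\circ$ at one lag.

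## 1 Introduction

A forecaster with many candidate predictors rarely knows how the data were generated. The best linear predictor is nevertheless defined for every stationary process with finite variance. When it is sparse, one would like to estimate it from a sample of size roughly proportional to the sparsity.

Wong, Li and Tewari [29] studied this problem with mixing conditions in place of a parametric model. For Gaussian processes they bound the lasso error by a multiple of
$$S_\alpha(T)\sqrt{s\log p/T},\qquad S_\alpha(T)=\sum_{l\le T}\alpha(l),$$
once $T\gtrsim S_\alpha(T)^2s\log p$. This gives the iid rate for summable coefficients and gives nothing when $S_\alpha(T)\gtrsim\sqrt T$. It leaves open how much mixing the problem requires.

We answer that question for Gaussian processes. Our only dependence assumption is that $\alpha(m)\le a<1/4$ for one lag $m$. The coefficients need not tend to zero, and the spectral density may have poles and zeros at unknown frequencies. For $0<x\le1$ put
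$$
\psi_a(x)=\begin{cases}\sqrt x,&0\le a<1/8,\\ \sqrt{x\log(e/x)},&a=1/8,\\ x^{1-4a},&1/8<a<1/4.\end{cases}
$$
Our main result (Theorems 5 and 6) is that, for $T\gtrsim ms\log(ep/s)$, the minimax $\ell_2$ error is
$$\psi_a\!\left(\frac{m\,s\log(ep/s)}{T}\right)$$
up to constants that do not depend on $m,s,p,T$. There are no logarithmic gaps, and the optimal estimator is a convex program. Three consequences follow.

- Every $\alpha$-mixing Gaussian process, however slowly it mixes, admits the iid rate. The ordinary lasso attains it.
- A bound $\alpha(m)\le a$ guarantees the iid rate if and only if $a<1/8$.
- For every $a<1/4$, uniformly consistent estimation is possible if and only if $T\gg ms\log(ep/s)$.

We also prove that the ordinary lasso is suboptimal for $a>1/8$ (Theorem 7), and we extend the lasso guarantee to heavy tailed linear processes (Corollary 10).

### 1.1 Summary of Related Work

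Basu and Michailidis [2] analyze the lasso for Gaussian processes whose spectral density is bounded above and away from zero. Neither bound follows from our assumption. Later work treats heavy tails under functional dependence measures or linear process structure [11, 12]. Sparse regression without mixing is treated in [24], but with martingale difference noise, which the residual of a best linear predictor generally is not. Deb and Mukherjee [7] obtain iid rates under polynomial, nonsummable $\beta$-mixing for sufficiently complex nonparametric classes.

High dimensional upper bounds under long memory appear in [5, 17, 25]. They assume a decay rate for the correlations or the moving average coefficients. In fixed dimension, it is classical that sample covariances lose their $\sqrt T$ rate at memory parameter $1/4$ [15, 21], and that square integrability of the spectral density is the relevant condition [13]. The theory of Helson and Sarason (see [16]) shows that a mixing Gaussian sequence has such a density. The fixed dimensional form of our first consequence is therefore implicit in that literature. We know of no earlier minimax result for this problem under a single mixing coefficient.

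Several of our tools are borrowed.

- The link between $\alpha$ and canonical correlation comes from Kolmogorov and Rozanov [18] and Borell [3].
- Our bound on the spectral density combines the duality argument of Helson and Szegő [14], in the form given by Cotlar and Sadosky [6], with Kolmogorov's weak type inequality (see [9]).
- The circulant matrix in Appendix B is T. Chan's preconditioner [4].
- Our estimator is the extended lasso [19], equivalently a penalized Huber regression [26], applied in the frequency domain. Huber's function was applied to periodograms by von Sachs [28].

### 1.2 Organization of the Paper

Section 2 defines the estimator and reduces its analysis to a deviation bound (DB) and a restricted eigenvalue (RE) condition. Section 3 gives the upper and lower bounds for Gaussian processes. Section 4 treats subweibull linear processes. Both sections end with examples. Proofs are in the appendices.

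## 2 Preliminaries

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, with $X_t\in\mathbb R^p$ and $Y_t\in\mathbb R$. The target and its residual are
$$\theta^*=\arg\min_\theta\mathbb E(Y_t-\theta'X_t)^2,\qquad W_t=Y_t-\theta^{*\prime}X_t .$$
Thus $\mathbb E X_tW_t=0$, but $X$ and $W$ may be correlated at every other lag. We observe $t=1,\dots,T$ and stack the variables into $\mathbf X\in\mathbb R^{T\times p}$ and $\mathbf Y,\mathbf W\in\mathbb R^T$.

Fix a lag $m$ and assume $T=mn$, discarding fewer than $m$ observations if necessary. Split the sample into the $m$ *subsamples* $(j,j+m,\dots,j+(n-1)m)$. The Hartley matrix
$$H_{it}=n^{-1/2}\{\cos(2\pi it/n)+\sin(2\pi it/n)\},\qquad 1\le i,t\le n,$$
is a real orthogonal version of the Fourier matrix. Let $F$ be the $T\times T$ orthogonal matrix that applies $H$ to each subsample.

Let $\mathrm{hub}_\tau(x)$ equal $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Its derivative is $\mathrm{clip}_\tau$, the projection onto $[-\tau,\tau]$. Our estimator is any
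$$
\hat\theta\in\arg\min_\theta\ \mathcal L(\theta)+\lambda\|\theta\|_1,\qquad 
\mathcal L(\theta)=\frac1T\sum_{i=1}^T\mathrm{hub}_\tau\big([F(\mathbf Y-\mathbf X\theta)]_i\big).\tag{1}
$$
For $\tau=\infty$ this is the ordinary lasso. For finite $\tau$ it is the $\theta$ component of a minimizer of
$$\frac1{2T}\|\mathbf Y-\mathbf X\theta-F'u\|_2^2+\lambda\|\theta\|_1+\frac\tau T\|u\|_1 ,$$
that is, a lasso with $T$ sinusoids as additional regressors.

### 2.1 Notation

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the semidefinite order. For random variables, $\|U\|_{L^q}=(\mathbb E|U|^q)^{1/q}$. We write $\hat\Gamma=\mathbf X'\mathbf X/T$. Integrals over frequencies $\omega\in[-\pi,\pi]$ use normalized Lebesgue measure.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $a$ and on the number $\Lambda$ below. In Section 4 they may also depend on the tail parameters $\gamma,K$.

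### 2.2 Sparsity, Stationarity and Scale Assumptions

**Assumption 1.** $\theta^*$ has at most $s$ nonzero entries, where $1\le s\le p$.

**Assumption 2.** $(Z_t)$ is strictly stationary and centered.

**Assumption 3.** For some $\Lambda\ge2$, the matrix $\Sigma_X=\mathbb EX_tX_t'$ satisfies $\Lambda^{-1}I\preceq\Sigma_X\preceq\Lambda I$, and $\mathbb EW_t^2\le1$.

The last inequality only fixes the units of $Y$. No bound on $\|\theta^*\|_2$ is needed.

### 2.3 A Master Theorem

Let $\mathcal C=\{v:\|v\|_1\le5\sqrt s\|v\|_2\}$ and $\mathcal E(v)=\mathcal L(\theta^*+v)-\mathcal L(\theta^*)-v'\nabla\mathcal L(\theta^*)$.

**Definition 1 (Deviation bound).** DB$(\delta)$ holds if $|v'\nabla\mathcal L(\theta^*)|\le\delta(\|v\|_2+\|v\|_1/\sqrt s)$ for all $v$.

**Definition 2 (Restricted eigenvalue).** RE$(\mu)$ holds if $\mathcal E(v)\ge\mu\|v\|_2^2$ for all $v\in\mathcal C$ with $\|v\|_2\le1$.

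The following reduction is standard.

**Theorem 1.** Suppose Assumption 1, DB$(\delta)$ and RE$(\mu)$ hold, and take $\lambda=2\delta/\sqrt s$. If $5\delta<\mu$, or if $\tau=\infty$, then $\|\hat\theta-\theta^*\|_2\le5\delta/\mu$.

### 2.4 Mixing and the Angle Between Past and Future

The $\alpha$-mixing coefficient at lag $m$ is
$$\alpha(m)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_t,t\le0),\ B\in\sigma(Z_t,t\ge m)\}.$$
It never exceeds $1/4$. Let $r(m)$ be the supremum of the correlation between a linear combination of coordinates of $(Z_t)_{t\le0}$ and one of $(Z_t)_{t\ge m}$. This is the cosine of the angle between past and future, and it depends only on covariances. The next fact follows from the definition and the Cauchy–Schwarz inequality.

**Fact 1.**

(a) Multiplying $Z_t$ by a fixed matrix does not increase $r(m)$.

(b) If $r(m)\le\rho$, then $(Z_{j+mt})_t$ has $r(1)\le\rho$.

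(c) If mutually uncorrelated processes each have $r(m)\le\rho$, so does the process obtained by stacking them.

(d) If $r(1)\le\rho$, then $\sum_{l=0}^{m-1}c_lZ_{t-l}$ has $r(m)\le\rho$.

For Gaussian processes, [29] uses the bound $r\le2\pi\alpha$. We need the exact relation, which Appendix B derives from Borell's inequality.

**Fact 2.** For a Gaussian process, $r(m)=\sin(2\pi\alpha(m))$.

### 2.5 Proof Strategy for the RE and DB Bounds

Blocking arguments are unavailable, because distant blocks need not become independent. We work with Fourier coefficients instead.

**Proposition 2.** Let $(U_t)$ be a centered stationary scalar sequence with variance $\sigma^2>0$ and $r(1)\le\rho=\sin(2\pi a)$, where $a<1/4$. Put $\kappa=(1+\rho)/(1-\rho)$ and $\tilde U=H(U_1,\dots,U_n)'$. There are positive numbers $D_1,\dots,D_n$ with sum $n\sigma^2$ such that:

(a) $\kappa^{-1}\mathrm{diag}(D)\preceq\mathrm{Cov}(\tilde U)\preceq\kappa\,\mathrm{diag}(D)$;

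(b) the $i$th largest of them is at most $C\sigma^2(n/i)^{4a}$;

(c) for some index set $E$, $\max_{i\in E}D_i\le C\sigma^2$ and $\sum_{i\in E}D_i\ge n\sigma^2/2$.

Up to constants, the Fourier coefficients thus behave like uncorrelated observations with unequal variances. The bounds in (b) have a bounded mean square exactly when $a<1/8$, which explains the threshold. Above it, a few frequencies dominate the noise. Clipping the $k$ largest costs a bias of order $(k/n)^{1-4a}$, and Theorem 6 shows that this cost cannot be avoided.

## 3 Gaussian Processes under a Single $\alpha$-Mixing Coefficient

**Assumption 4.** $(Z_t)$ is Gaussian and $\alpha(m)\le a$, where $0\le a<1/4$.

Let $\mathcal G$ be the class of processes satisfying Assumptions 1–4. In this section $k$ is any integer with $k\ge s\log(ep/s)$. Larger values of $k$ give higher confidence. Put
$$\tau_k=(n/k)^{\max(2a,\,1/4)}.$$

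**Proposition 3 (Deviation bound, Gaussian case).** Consider a process in $\mathcal G$ and let $k\le n$.

(i) For $\tau=\tau_k$, DB$(C\psi_a(k/n))$ holds with probability at least $1-e^{-4k}$.

(ii) For $\tau=\infty$ and $1\le t\le k$, DB$\big(C\sqrt k\{\psi_a(1/n)+tn^{4a-1}\}\big)$ holds with probability at least $1-e^{-4t}$.

**Proposition 4 (RE, Gaussian case).** Consider a process in $\mathcal G$. If $n\ge Ck$ and $C\le\tau\le\infty$, then RE$(c)$ holds with probability at least $1-e^{-4k}$.

**Remark 1.** The RE condition has no phase transition. It holds with $T\gtrsim ms\log(ep/s)$ observations for every $a<1/4$.

### 3.1 Estimation and Prediction Errors

When $n/k$ is large, $\tau_k$ is large and $\psi_a(k/n)$ is small. Theorem 1 and Propositions 3 and 4 therefore give our upper bounds.

**Theorem 5 (Upper bounds).** There are constants $C_0,C_1,C_2$ such that the following holds for every process in $\mathcal G$ whenever $T\ge C_0mk$.

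(i) With $\tau=\tau_k$ and $\lambda=C_1\psi_a(mk/T)/\sqrt s$, with probability at least $1-e^{-2k}$,
$$\|\hat\theta-\theta^*\|_2\le C_2\,\psi_a(mk/T).$$

(ii) Let $1\le t\le k$ and $\delta_t=\sqrt k\{\psi_a(m/T)+t(m/T)^{1-4a}\}$. With probability at least $1-e^{-2t}$, the ordinary lasso with $\lambda=C_1\delta_t/\sqrt s$ satisfies $\|\hat\theta-\theta^*\|_2\le C_2\delta_t$.

In particular, if $a<1/8$ and $t=\min\{k,(T/m)^{1/2-4a}\}$, the error of the ordinary lasso is at most $2C_2\sqrt{mk/T}$.

**Remark 2.** The prediction error $(\hat\theta-\theta^*)'\Sigma_X(\hat\theta-\theta^*)$ is within a factor $\Lambda$ of $\|\hat\theta-\theta^*\|_2^2$, so all our upper and lower bounds apply to it. For a response with $q$ coordinates, use (i) on each coordinate with $k\ge s\log(ep/s)+\log q$. The tuning depends on $m,a,s,\Lambda$; we do not study adaptation to them.

### 3.2 Lower Bounds

**Theorem 6 (Minimax lower bound).** For all $a\in[0,1/4)$, all $m,n\ge1$ and all $1\le s\le p$,
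$$\inf_{\tilde\theta}\ \sup_{\mathcal G}\ P\left\{\|\tilde\theta-\theta^*\|_2\ge c\,\psi_a\Big(\min\Big\{1,\frac{ms\log(ep/s)}T\Big\}\Big)\right\}\ge\frac14,$$
where the infimum is over all estimators.

This matches Theorem 5(i) with $k=\lceil s\log(ep/s)\rceil$. At the excluded value $a=1/4$ the process may be constant in time, and no estimator is consistent.

Above the threshold, the ordinary lasso is provably not enough.

**Theorem 7 (Suboptimality of the lasso).** Let $1/8<a<1/4$, $m=1$ and $C\le s\le p\le T^{1-4a}$. There is a process in $\mathcal G$ for which, with probability at least $1/2$, every ordinary lasso solution for every $\lambda\ge0$ satisfies
$$\|\hat\theta-\theta^*\|_2\ge c\sqrt s\,T^{4a-1}.$$

Up to a power of $\log(ep/s)$, this exceeds the minimax rate by the factor $s^{4a-1/2}$.

### 3.3 Examples

**Example 1 (Arbitrarily slow mixing).** Let $(Z_t)$ be an $\alpha$-mixing Gaussian process satisfying Assumptions 1–3. Let $m$ be the first positive lag with $\alpha(m)\le1/10$. Then the lasso has error of order $\sqrt{ms\log(ep/s)/T}$ once $T\gtrsim ms\log(ep/s)$. This applies even if $\alpha(l)$ decays like $1/\log l$, where the bound of [29] diverges.

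Since $\alpha$ is nonincreasing, $m\lesssim S_\alpha(T)$ whenever $m\le T$. So in the summable case the factor $S_\alpha(T)$ in the error bound of [29] improves at least to its square root.

**Example 2 (Long memory).** Let $Z_t$ be a fixed linear transformation of independent Gaussian sequences with spectral densities proportional to $|1-e^{i\omega}|^{-2d_j}$, where $|d_j|\le d<1/2$. Such sequences are not mixing unless $d_j=0$ [16]. Lemma 12 with $G(z)=(1-z)^{-2d_j}$, together with Facts 1 and 2, gives Assumption 4 with $m=1$ and $a=d/2$. Here $a=1/8$ is the classical threshold $d=1/4$.

## 4 Subweibull Linear Processes under an Angle Condition

Without Gaussianity, a single positive bound on $\alpha$ cannot give consistency. Draw an iid sequence from one law with probability $1-a$ and from another with probability $a$. Then $\alpha(1)\le a$, yet $\theta^*$ depends on a law that is usually never observed. For linear processes, however, the angle between past and future can take the place of $\alpha$.

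**Assumption 5.** $Z_t=\sum_{l\in\mathbb Z}A_l\varepsilon_{t-l}$ with $\sum_l\|A_l\|_F^2<\infty$. The vectors $\varepsilon_t$ are iid. Their coordinates are independent and centered, have variance one, and are subweibull in the sense of [29]: $\|\varepsilon_{tj}\|_{L^q}\le Kq^{1/\gamma}$ for all $q\ge1$, where $0<\gamma\le2$.

**Assumption 6.** $r(m)\le\sin(2\pi a)$, where $0\le a<1/4$.

Fix $L\ge\log(ep)$ and put $\delta_*=\sqrt L\,\psi_a(1/n)+L^{2/\gamma}n^{4a-1}$. Throughout this section $\tau=\infty$, and Assumptions 1–3, 5 and 6 hold.

**Proposition 8 (Deviation bound, subweibull case).** With probability at least $1-e^{-4L}$, both $\|\mathbf X'\mathbf W/T\|_\infty$ and $\max_j|\hat\Gamma_{jj}-(\Sigma_X)_{jj}|$ are at most $C\delta_*$. On that event, DB$(C\sqrt s\,\delta_*)$ holds.

**Proposition 9 (RE, subweibull case).** If $n\ge CsL$ and $\delta_*\le c$, then RE$(c)$ holds with probability at least $1-2e^{-4L}$.

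### 4.1 Estimation and Prediction Errors

Theorem 1 now gives the following.

**Corollary 10.** If $n\ge CsL$ and $\delta_*\le c$, the lasso with $\lambda=C\delta_*$ satisfies $\|\hat\theta-\theta^*\|_2\lesssim\sqrt s\,\delta_*$ with probability at least $1-e^{-2L}$. In particular, if $a<1/8$ and
$$T\ge Cm\big(sL+L^{(4/\gamma-1)/(1-8a)}\big),$$
then $\|\hat\theta-\theta^*\|_2\lesssim\sqrt{msL/T}$ with that probability.

**Remark 3.** The condition $a<1/8$ says that the angle exceeds $45^\circ$. It is sharp whenever $K$ admits Gaussian innovations, because the processes used for Theorem 6 are linear. The sample size is linear in $s$, whereas [29] needs a power of $s\log p$ exceeding $2/\gamma$. On the other hand, [29] allows nonlinear processes. We do not determine the minimax rate for heavy tails when $a\ge1/8$.

### 4.2 Example

**Example 3 (VAR with omitted variables).** Let $V_t=AV_{t-1}+B\varepsilon_t$ be stable, with covariance $\Sigma\succ0$ and innovations as in Assumption 5. A linear function of $(V_t)_{t\ge l}$ equals $u'V_l$ plus a term uncorrelated with $(V_t)_{t\le l}$. Hence
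$$r_V(l)\le\|\Sigma^{-1/2}A^l\Sigma^{1/2}\|.$$
Let $Y_t$ be a coordinate of $V_t$, and let $X_t$ consist of any coordinates of $V_{t-1},\dots,V_{t-d}$. Then $r(l+d)\le r_V(l)$. Under Assumptions 1 and 3, Corollary 10 gives the iid rate with $m=l+d$ as soon as the displayed norm is at most $0.7$. Any number of variables may be omitted. The innovations may be discrete, in which case the process need not be $\alpha$-mixing [1].

## Appendix A. Proof of the Master Theorem

Assume $\hat\theta\ne\theta^*$, and let $v$ be the positive multiple of $\hat\theta-\theta^*$ with $\|v\|_2=\min\{1,\|\hat\theta-\theta^*\|_2\}$. By convexity, the objective in (1) is no larger at $\theta^*+v$ than at $\theta^*$. Sparsity gives $\|\theta^*\|_1-\|\theta^*+v\|_1\le2\sqrt s\|v\|_2-\|v\|_1$. Therefore
$$0\le\mathcal E(v)\le\delta\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt s}\Big)+\lambda\big(2\sqrt s\|v\|_2-\|v\|_1\big)=\delta\Big(5\|v\|_2-\frac{\|v\|_1}{\sqrt s}\Big).$$
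Hence $v\in\mathcal C$, and RE$(\mu)$ gives $\|v\|_2\le5\delta/\mu$. If $5\delta<\mu$, this forces $v=\hat\theta-\theta^*$. If $\tau=\infty$, then $\mathcal E$ is a quadratic form, so RE holds on all of $\mathcal C$ and we may take $v=\hat\theta-\theta^*$ from the start. ∎

## Appendix B. Proofs for the Angle Between Past and Future

From now on $b=4a$, so that $\rho=\sin(\pi b/2)$. The Fejér kernel is $\Phi_n(\omega)=n^{-1}|\sum_{t=0}^{n-1}e^{it\omega}|^2$. It satisfies
$$\int\Phi_n=1,\qquad\sum_{j=1}^n\Phi_n(\omega-2\pi j/n)=n.\tag{2}$$

**Proof of Fact 2.** Centered jointly Gaussian variables with correlation $u$ are both positive with probability $1/4+\arcsin(u)/(2\pi)$. Thus $\alpha(m)\ge\arcsin(r)/(2\pi)$, where $r=r(m)$.

For the converse we may assume $0<r<1$. It suffices to bound $\mathrm{Cov}(1_A,1_B)$ from above for events that depend on finitely many coordinates. In canonical coordinates, these are events of standard normal vectors $U,V$ whose pairs $(U_i,V_i)$ are independent with correlations $r_i\in[0,r]$.

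Write $V_i=(r_i/r)V_i^\circ$ plus independent noise, where each pair $(U_i,V_i^\circ)$ has correlation exactly $r$. Put $g(V^\circ)=P(B\mid V^\circ)$. Then
$$\mathrm{Cov}(1_A,1_B)=\int_0^1\mathrm{Cov}(1_A,1_{\{g>y\}})\,dy.$$
Borell's inequality [3] says that, among events of $U$ and $V^\circ$ with given probabilities, parallel half spaces maximize the probability of the intersection. For half spaces with thresholds $x,x'$, the covariance is $\int_0^r\phi_u(x,x')\,du$, where $\phi_u$ is the standard bivariate normal density with correlation $u$. Since $\phi_u\le1/(2\pi\sqrt{1-u^2})$, this is at most $\arcsin(r)/(2\pi)$. ∎

**Proof of Proposition 2.** If $b=0$, the sequence is uncorrelated and we take $D_i=\sigma^2$. Assume $b>0$, and let $\nu$ be the spectral measure.

*Step 1: an analytic function in a sector.* The bound $r(1)\le\rho$ extends to complex linear combinations: rotate one so that the covariance is real, then split into real and imaginary parts.

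Let $P$ be a polynomial with $P(0)=0$. Write $P=BO$, where $B$ is a finite Blaschke product and $O$ is a polynomial without zeros in the open disk. On the circle, $BO^{1/2}$ is a uniform limit of trigonometric polynomials with frequencies at least 1. The conjugate of $O^{1/2}$ is such a limit with frequencies at most 0. Both have modulus $|P|^{1/2}$, so
$$\Big|\int P\,d\nu\Big|\le\rho\int|P|\,d\nu .$$
By the Hahn–Banach theorem in $L^1(\nu)$, there is a function $u$ with $|u|\le\rho$ such that $\int P(1-u)\,d\nu=0$ for all such $P$. By the F. and M. Riesz theorem [9], $(1-u)\nu$ has a density $G$ in the Hardy space $H^1$.

Thus $\nu$ has a density $w$, and $G=(1-u)w$ on the circle. In particular,
$$|\arg G|\le\pi b/2,\qquad(1-\rho)w\le|G|,\qquad|G(0)|\le(1+\rho)\sigma^2.$$
Since $G$ is the Poisson integral of its boundary values, it lies in the same sector throughout the disk and has no zeros there.

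*Step 2: the distribution of $w$.* The function $\Psi=G^{1/b}$ has nonnegative real part. For $y>0$, the function $\Psi/(\Psi+y)$ is bounded and analytic. Its real part is nonnegative, and is at least $1/2$ where $|\Psi|\ge y$. By the mean value property, the set $\{|\Psi|\ge y\}$ on the circle has measure at most $2|\Psi(0)|/y$. The decreasing rearrangement of $w$ therefore satisfies
$$w^*(x)\le2\kappa\sigma^2x^{-b},\qquad0<x\le1.\tag{3}$$

*Step 3: comparison with a circulant.* Let $Q=\mathrm{Cov}(U_1,\dots,U_n)$ and let $S$ be the cyclic shift. Cut a vector $x\in\mathbb R^n$ after position $j$. Then $x'Qx$ lies between $1-\rho$ and $1+\rho$ times
$$\mathrm{Var}\Big(\sum_{t\le j}x_tU_t\Big)+\mathrm{Var}\Big(\sum_{t>j}x_tU_t\Big).$$
The vector $S^jx$ consists of the same two pieces in the opposite order. By stationarity, $(S^jx)'Q(S^jx)$ obeys the same bounds. Hence $\bar Q=n^{-1}\sum_{j=1}^nS^{-j}QS^j$ satisfies
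$$\kappa^{-1}\bar Q\preceq Q\preceq\kappa\bar Q.$$
The matrix $\bar Q$ is a symmetric circulant, so $H$ diagonalizes it. Its eigenvalues are the values of the quadratic form $Q$ at the complex Fourier vectors:
$$D_j=\int\Phi_n(\omega-2\pi j/n)\,w(\omega)>0 .$$
They sum to $n\sigma^2$ by (2). This proves (a).

*Step 4: the sizes of the $D_j$.* Let $J$ be a set of $i$ indices. By (2), the function $n^{-1}\sum_{j\in J}\Phi_n(\cdot-2\pi j/n)$ takes values in $[0,1]$ and has integral $i/n$. So (3) gives
$$\sum_{j\in J}D_j\le n\int_0^{i/n}w^*(x)\,dx\le C\sigma^2n(i/n)^{1-b}.$$
This proves (b). For (c), delete the $\lfloor cn\rfloor$ largest $D_j$, with $c$ small enough that their sum is at most $n\sigma^2/2$. ∎

We record a consequence of (a) and (b):
$$\|Q\|\lesssim\sigma^2n^b,\qquad\|Q\|_F\lesssim\|D\|_2\lesssim\sigma^2n\,\psi_a(1/n).\tag{4}$$

## Appendix C. Proofs of the Gaussian Upper Bounds

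We use two standard inequalities [8, 27], for $q\ge1$.

- *Gaussian concentration.* If $f$ is a 1-Lipschitz function of a standard normal vector, then $P\{\pm(f-\mathbb Ef)>u\}\le e^{-u^2/2}$ and $\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt q$.
- *Hanson–Wright.* If $V\sim N(0,Q)$, then $\big\|\,\|V\|_2^2-\mathrm{tr}\,Q\big\|_{L^q}\lesssim\sqrt q\|Q\|_F+q\|Q\|$.

We also use the usual discretization of sparse vectors.

**Lemma 11.** Let $s'\le p$ and $0<\epsilon\le1/2$. There is a set $\mathcal N(s',\epsilon)$ of at most $(3ep/(\epsilon s'))^{s'}$ unit vectors that contains an $\epsilon$-net of the unit sphere of every $s'$-dimensional coordinate subspace.

Suppose a seminorm $N$ is at most $R$ on this set. Let $v^\circ$ retain the $s'$ entries of $v$ of largest modulus. Then
$$N(v^\circ)\le2R\|v^\circ\|_2,\qquad N(v-v^\circ)\le\frac{2R\|v\|_1}{\sqrt{s'}},\qquad\|v-v^\circ\|_2\le\frac{\|v\|_1}{\sqrt{s'}}.$$

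*Proof.* The cardinality is the volume bound. The supremum $R^*$ of $N$ over $s'$-sparse unit vectors satisfies $R^*\le R+\epsilon R^*$. Split $v$ into blocks of $s'$ entries in decreasing order of modulus. Each block after the first has $\ell_2$ norm at most the $\ell_1$ norm of its predecessor divided by $\sqrt{s'}$. Sum over the blocks. ∎

By Facts 1 and 2, Proposition 2 applies within each subsample to $v'X_t$ and to $W_t$. If $W_t=0$, we take its numbers $D_i$ to be zero.

**Proof of Proposition 3.** Fix a subsample and a unit vector $v$. Let $\tilde U,\tilde W$ be the Hartley transforms of $v'X_t$ and $W_t$ on this subsample, with numbers $D^U,D^W$ from Proposition 2. Put $D=D^U+D^W$.

Let $\mathcal B$ contain the indices of the $k$ largest $D_i^U$ and of the $k$ largest $D_i^W$. Let $\mathcal A$ be its complement, and put $R=n\psi_a(k/n)$. Summing the bounds in Proposition 2(b) gives
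$$
\sum_{\mathcal B}D_i\lesssim k\tau_k^2\le R,\qquad
\max_{\mathcal A}D_i\lesssim\tau_k^2,\qquad
k\sum_{\mathcal A}D_i^2\lesssim R^2,\qquad
\sum_{\mathcal A}D_i^3\lesssim k\tau_k^6.\tag{5}
$$
The three cases of $\psi_a$ come from evaluating $k\sum_{i>k}(n/i)^{2b}$ in the third bound. The last bound uses $(n/i)^b\le(n/i)^{\max(b,1/2)}$.

Decompose $\sum_i\tilde U_i\,\mathrm{clip}_\tau(\tilde W_i)$ as
$$
\underbrace{\sum_{\mathcal A}\tilde U_i\tilde W_i}_{I_1}
+\underbrace{\sum_{\mathcal B}\tilde U_i\,\mathrm{clip}_\tau(\tilde W_i)}_{I_2}
+\underbrace{\sum_{\mathcal A}\tilde U_i\{\mathrm{clip}_\tau(\tilde W_i)-\tilde W_i\}}_{I_3}.
$$

*Step 1: the term $I_1$.* Since $H$ is orthogonal, $\sum_i\mathbb E\tilde U_i\tilde W_i=n\,v'\mathbb EX_tW_t=0$. Hence $|\mathbb EI_1|\lesssim\sum_{\mathcal B}D_i\lesssim R$. Next,
$$4I_1=\|(\tilde U+\tilde W)_{\mathcal A}\|_2^2-\|(\tilde U-\tilde W)_{\mathcal A}\|_2^2,$$
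and both vectors have covariance $\preceq2\kappa\,\mathrm{diag}(D_{\mathcal A})$. Hanson–Wright and (5) give $\|I_1\|_{L^{2k}}\lesssim R$.

*Step 2: the term $I_2$.* Let $\chi^2=\sum_{\mathcal B}\tilde U_i^2/D_i^U$. Then $\chi$ is the norm of a Gaussian vector of dimension at most $2k$ with covariance $\preceq\kappa I$. Thus $\|\chi\|_{L^{2k}}\lesssim\sqrt k$. By Cauchy–Schwarz,
$$|I_2|\le\chi\Big(\sum_{\mathcal B}D_i^U\,\mathrm{clip}_\tau(\tilde W_i)^2\Big)^{1/2}.\tag{6}$$
For $\tau=\tau_k$, this and (5) give $\|I_2\|_{L^{2k}}\lesssim k\tau_k^2\le R$.

*Step 3: the term $I_3$, for $\tau=\tau_k$.* The function $g(x)=\{\sum_{\mathcal A}(|x_i|-\tau/2)_+^2\}^{1/2}$ is 1-Lipschitz in $x_{\mathcal A}$.

A summand of $I_3$ vanishes unless $z=\max(|\tilde U_i|,|\tilde W_i|)$ exceeds $\tau$. In that case its modulus is at most $z^2\le4(z-\tau/2)^2$. So $|I_3|\le4g(\tilde U)^2+4g(\tilde W)^2$.

Since $(|x|-\tau/2)_+^2\le16x^6/\tau^4$, (5) bounds the means of $g(\tilde U)^2$ and $g(\tilde W)^2$ by $Ck\tau^2$. The covariances of $\tilde U_{\mathcal A}$ and $\tilde W_{\mathcal A}$ have operator norm at most $C\tau^2$. Gaussian concentration bounds the $L^{4k}$ norms of $g(\tilde U)$ and $g(\tilde W)$ by $C\sqrt k\,\tau$. Therefore $\|I_3\|_{L^{2k}}\lesssim R$.

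*Step 4: proof of (i).* The set $\mathcal N=\mathcal N(s,1/2)$ has at most $e^{3k}$ elements. Taking a maximum over it multiplies a bound on $L^{2k}$ norms by at most $e^{3/2}$.

Now $-v'\nabla\mathcal L(\theta^*)$ is the average of $(I_1+I_2+I_3)/n$ over the $m$ subsamples. By Minkowski's inequality,
$$\Big\|\max_{v\in\mathcal N}|v'\nabla\mathcal L(\theta^*)|\Big\|_{L^{2k}}\lesssim\psi_a(k/n).$$
Markov's inequality and Lemma 11 give (i).

*Step 5: proof of (ii).* For $\tau=\infty$ we have $I_3=0$, and Step 1 is unchanged. Put $R_1=n\psi_a(1/n)$, so that $R\le\sqrt kR_1$. By (6), Cauchy–Schwarz and (4),
$$|I_2|\lesssim\chi\,R_1^{1/2}\,\|\tilde W\|_4 .$$
The last factor does not depend on $v$. We have $\mathbb E\|\tilde W\|_4^4\lesssim R_1^2$, so Gaussian concentration and (4) bound its $L^{2t}$ norm by $C(R_1^{1/2}+\sqrt{tn^b})$. Also $\|\max_{\mathcal N}\chi\|_{L^{2t}}\lesssim\sqrt k$, because $t\le k$. It follows that
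$$\Big\|\max_{\mathcal N}|I_1+I_2|\Big\|_{L^t}\lesssim\sqrt k\,(R_1+tn^b).$$
Conclude as in Step 4. ∎

**Proof of Proposition 4.** Fix a subsample. Let $A\in\mathbb R^{n\times p}$ and $\tilde W$ be the Hartley transforms of its design matrix and residual vector. We use $\ell_1$ norms, which concentrate regardless of the largest $D_i$.

*Step 1: a fixed unit vector.* For $0<\eta\le1$ define the seminorm
$$N_\eta(v)=\max_{|J|\le\eta n}\sum_{i\in J}|(Av)_i|,$$
so that $N_1(v)=\|Av\|_1$. It is a maximum of variables $u'Av$ with $\|u\|_\infty\le1$. By Proposition 2(a), each has variance at most $\kappa\sum_iD_i\le\kappa\Lambda n$. Thus $N_\eta(v)$ is a $\sqrt{\kappa\Lambda n}$-Lipschitz function of a standard normal vector.

Cauchy–Schwarz gives $\mathbb EN_\eta(v)\le\sqrt{\eta\Lambda}\,n$. Proposition 2(a) and (c) give $\mathbb EN_1(v)\gtrsim\sum_{i\in E}\sqrt{D_i}\gtrsim n$, say $\mathbb EN_1(v)\ge c_1n$ with $c_1\le1$. Hence, except with probability $3e^{-c\eta n}$,
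$$c_1n/2\le N_1(v)\le2\sqrt\Lambda\,n,\qquad N_\eta(v)\le2\sqrt{\eta\Lambda}\,n.\tag{7}$$

*Step 2: the whole cone.* Choose $\eta$ with $24\sqrt{\eta\Lambda}=c_1/16$. Put $\epsilon=c_1/(16\sqrt\Lambda)$ and $s'=\min(p,Ms)$, where $M$ is a large constant integer. The set $\mathcal N(s',\epsilon)$ has at most $e^{Ck}$ elements. When $n/k$ is large enough, (7) holds on all of it except with probability $e^{-cn}$.

On that event, Lemma 11 gives $N_1(v)\ge c_1n/2-4\epsilon\sqrt\Lambda n=c_1n/4$ for every $s'$-sparse unit vector. For a unit vector $v\in\mathcal C$ and $M$ large, it then gives
$$N_1(v)\ge\Big(1-\frac5{\sqrt M}\Big)\frac{c_1n}4-\frac{20\sqrt\Lambda\,n}{\sqrt M}\ge\frac{c_1n}8,\qquad N_\eta(v)\le\frac{c_1n}{16}.$$
(If $s'=p$, then $v=v^\circ$ and the same bounds hold.) Consequently more than $\eta n$ entries of $Av$ have modulus at least $c_1/32$.

*Step 3: curvature.* As in Step 1, $\|\tilde W\|_1\le2n$ except with probability $e^{-cn}$. If $\tau\ge8/\eta$, at most $\eta n/2$ entries of $\tilde W$ then exceed $\tau/2$ in modulus. For $|w|\le\tau/2$,
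$$\mathrm{hub}_\tau(w-x)-\mathrm{hub}_\tau(w)+x\,\mathrm{clip}_\tau(w)\ge\tfrac12\min(|x|,\tau/2)^2,$$
and the left side is nonnegative for every $w$. So this subsample contributes at least $\frac{\eta n}4(c_1/32)^2\|v\|_2^2$ to $T\mathcal E(v)$, for all $v\in\mathcal C$ with $\|v\|_2\le1$.

Each subsample fails with probability at most $2e^{-cn}$. By Markov's inequality, at least half of them succeed except with probability $4e^{-cn}\le e^{-4k}$. The others contribute nonnegative amounts. ∎

## Appendix D. Proofs of the Lower Bounds

The exponent of $\psi_a$ depends on $a$, so the processes we compare must satisfy $\alpha(m)\le a$ with no loss in the constant. The converse direction of the Helson–Szegő argument provides this.

**Lemma 12.** Let $G\in H^1$ satisfy $|\arg G|\le\pi b/2$, and suppose $w=|G|$ is even on the circle. A stationary sequence with spectral density $w$ has $r(1)\le\rho$.

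*Proof.* Put $c_b=\cos(\pi b/2)$. For $|\phi|\le\pi b/2$ we have $|1-c_be^{i\phi}|^2\le1-c_b^2=\rho^2$. Thus $|w-c_bG|\le\rho w$.

Let $P_+$ and $P_-$ be trigonometric polynomials with frequencies at least 1 and at most 0. Then $\int P_+\overline{P_-}\,G=0$, so
$$\Big|\int P_+\overline{P_-}\,w\Big|\le\rho\int|P_+||P_-|\,w .$$
Apply Cauchy–Schwarz. ∎

**Proof of Theorem 6.** Put $k_*=s\log(ep/s)\ge1$ and $x=\min(1,k_*/n)$.

*Step 1: two spectral densities.* Let $\zeta=(1-e^{i\omega})^b$, with $\zeta=1$ if $b=0$, and let $w_\eta=|\zeta+\eta|^{-1}$ for $\eta>0$. Adding a positive number preserves the sector $|\arg|\le\pi b/2$. So Lemma 12, with $G(z)=\{(1-z^\ell)^b+\eta\}^{-1}$, applies to $w_\eta(\ell\omega)$ for every positive integer $\ell$.

For $\eta\le1$ put $f=w_{2\eta}$ and $h=w_\eta/w_{2\eta}-1$. The derivative of $|\zeta+\eta|$ in $\eta$ lies in $[\cos(\pi b/2),1]$. Hence
$$0\le h\le1,\qquad h\asymp\frac\eta{|\zeta|+\eta},\qquad f\asymp\frac1{|\zeta|+\eta},\qquad\int f\asymp1.$$
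Let $J=\int(|\zeta|+\eta)^{-2}$. Its order follows from $|\zeta|\asymp|\omega|^b$, and we choose $\eta$ as follows.

| Case | Order of $J$ | Choice of $\eta$ |
|---|---|---|
| $b<1/2$ | $1$ | $\sqrt x$ |
| $b=1/2$ | $\log(e/\eta)$ | $\sqrt{x/\log(e/x)}$ |
| $b>1/2$ | $\eta^{1/b-2}$ | $x^b$ |

In every case,
$$\int h^2\asymp\eta^2J\asymp x,\qquad\int fh\asymp\eta J\asymp\psi_a(x).\tag{8}$$

*Step 2: passing to lag $m$.* Let $\ell=\lceil m/2\rceil$ and $\varphi=\Phi_\ell/\ell\in[0,1]$. By (2), the $\ell$ translates $\varphi(\omega+2\pi j/\ell)$ sum to one. At each $\omega$, one of them is at least $(2/\pi)^2$. So for periodic $g\ge0$,
$$\ell\int\varphi(\omega)g(\ell\omega)=\int g,\qquad(2/\pi)^4\int g\le\ell\int\varphi(\omega)^2g(\ell\omega)\le\int g.\tag{9}$$
For a small constant $c_0\in(0,1]$ define
$$g_0(\omega)=f(\ell\omega),\qquad g_1(\omega)=g_0(\omega)\{1+c_0\varphi(\omega)h(\ell\omega)\},\qquad f_i=\frac{\ell\,\varphi\,g_i}{\int f}.$$
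By (8) and (9), $\int f_0=1$ and $\int f_1=1+\Delta$, where $\Delta\le1$ and $\Delta\asymp c_0\psi_a(x)$. Moreover,
$$\varphi g_1=\varphi(1-c_0\varphi)\,w_{2\eta}(\ell\omega)+c_0\varphi^2\,w_\eta(\ell\omega).$$
The two multipliers are nonnegative even trigonometric polynomials of degree at most $2(\ell-1)\le m-1$. By the Fejér–Riesz theorem they are squared moduli of real filters of order at most $m-1$. Fact 1 shows that a sequence with density $f_1$ has $r(m)\le\rho$. The same holds for $f_0$.

*Step 3: Kullback–Leibler divergence.* We claim that the laws of $T$ observations from Gaussian sequences with densities $f_1$ and $f_0$ satisfy
$$\mathrm{KL}\lesssim c_0^2k_*.\tag{10}$$
Put $N=2n+1$, so that $\ell N\ge T+\ell$. The two samples are the same linear function of $\ell N$ observations with densities $g_1$ and $g_0$. Let $Q_1\succeq Q_0$ be the covariance matrices of the latter. Data processing and the inequality $u-\log(1+u)\le u^2/2$ for $u\ge0$ give
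$$4\,\mathrm{KL}\le\|Q_0^{-1/2}(Q_1-Q_0)Q_0^{-1/2}\|_F^2 .$$
This matrix represents multiplication by $c_0\varphi(\omega)h(\ell\omega)$, compressed to the polynomials of degree less than $\ell N$ in $L^2(g_0)$.

Let $\pi_0,\dots,\pi_{N-1}$ be the orthonormal polynomials of $L^2(f)$, and put $\Pi=\sum_i|\pi_i|^2$. The polynomials $z^j\pi_i(z^\ell)$, for $0\le j<\ell$ and $0\le i<N$, form an orthonormal basis of that space. Bessel's inequality and (9) give
$$4\,\mathrm{KL}\le c_0^2\,\ell\int\varphi(\omega)^2(h^2\Pi f)(\ell\omega)\le c_0^2\int h^2\Pi f .$$

The value $\Pi(\omega)$ is the maximum of $|P(e^{i\omega})|^2$ over polynomials of degree less than $N$ with $\int|P|^2f=1$. Write $P$ as its convolution with $\sum_{t=0}^{N-1}e^{it\omega}$ and apply Cauchy–Schwarz. This gives $\Pi\le N\,\Phi_N*(1/f)$.

The function $|\zeta|$ is subadditive, and $\int\Phi_N|\zeta|\lesssim N^{-b}$ because $b<1$. Thus $\Pi\lesssim N(|\zeta|+\eta+N^{-b})$, and
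$$\Pi f\lesssim N+N^{1-b}|\omega|^{-b}\,1_{\{|\omega|\le1/N\}}.$$
Since $h\le1$, (8) yields $\int h^2\Pi f\lesssim Nx+1\lesssim k_*$. This proves (10).

*Step 4: regression problems.* Let $v\in\mathbb R^p$ be an $s$-sparse unit vector, and let $u=(v,1)/\sqrt2$. Take a Gaussian process $(X_t,Y_t^\circ)$ whose coordinates are independent in an orthonormal basis starting with $u$. The first coordinate has density $f_1$ and the others have density $f_0$. Put $Y_t=Y_t^\circ/2$, and let $P_v$ be the law of the sample.

The covariance of $(X_t,Y_t^\circ)$ is $I+\Delta uu'$. Hence
$$\Sigma_X=I+\frac\Delta2vv',\qquad\theta^*=\theta_v=\frac{\Delta}{4+2\Delta}\,v,\qquad\mathbb EW_t^2\le\mathbb EY_t^2\le1.$$
By Step 2 and Facts 1 and 2, this process belongs to $\mathcal G$. Let $P_0$ be the law obtained when all coordinates have density $f_0$. It does not depend on the basis, so $\mathrm{KL}(P_v\|P_0)\lesssim c_0^2k_*$ by (10).

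*Step 5: testing.* There are $M\ge2$ unit vectors that are $s$-sparse and $1/2$-separated, with $\log M\gtrsim k_*$. This follows from the constant weight Varshamov–Gilbert bound when $s\le p/4$, and from the ordinary bound on $\{\pm1\}^s$ otherwise. The corresponding $\theta_v$ are $\Delta/12$-separated.

For any estimator, the events $A_v=\{\|\tilde\theta-\theta_v\|_2<\Delta/24\}$ are disjoint. So $P_0(A_v)\le1/M$ for some $v$. If $P_v(A_v)\ge3/4$, data processing gives
$$\mathrm{KL}(P_v\|P_0)\ge\tfrac34\log\frac{3M}4+\tfrac14\log\frac{M}{4(M-1)}\ge\tfrac18\log M.$$
This is impossible when $c_0$ is small enough. Since $\Delta\asymp c_0\psi_a(x)$, the theorem follows. ∎

**Proof of Theorem 7.** Let $W$ and the $p$ coordinates of $X$ be independent Gaussian sequences with variance one and spectral density $w\propto|1-e^{i\omega}|^{-b}$. Let $\theta_j^*=1$ for $j\le s$ and $\theta_j^*=0$ otherwise, and put $Y_t=\theta^{*\prime}X_t+W_t$. By Lemma 12 and Facts 1 and 2, this process is in $\mathcal G$.

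Let $Q=\mathrm{Cov}(\mathbf W)$. By (4), $\|Q\|\lesssim T^b$. Testing $Q$ on the constant vector gives $\|Q\|\ge\int\Phi_Tw\gtrsim T^b$. Given $\mathbf W$, the entries of $\xi=\mathbf X'\mathbf W/T$ are iid $N(0,\varsigma^2)$ with $\varsigma^2=\mathbf W'Q\mathbf W/T^2$. Each of the following events has probability at least $0.9$.

- $\varsigma\ge cT^{b-1}$. Indeed, $\mathbf W'Q\mathbf W$ is at least $\|Q\|^2$ times a $\chi_1^2$ variable.
- At least $s/8$ indices $j\le s$ have $\xi_j\le-\varsigma$. This holds because $P\{N(0,1)\le-1\}>1/8$ and $s\ge C$.
- $\|\hat\Gamma\|\le C$. Indeed, Chevet's inequality [27] gives $\mathbb E\|\mathbf X\|\lesssim\sqrt{\mathrm{tr}\,Q}+\sqrt{p\|Q\|}\lesssim\sqrt T$.

Suppose all three occur. Let $v=\hat\theta-\theta^*$ for any lasso solution with any $\lambda\ge0$. If $\|v\|_2\ge1$ we are done, since $\sqrt sT^{b-1}\le1$. Otherwise $\hat\theta_j>0$ for all $j\le s$, and optimality gives $(\hat\Gamma v)_j=\xi_j-\lambda\le\xi_j$. Hence $C\|v\|_2\ge\|\hat\Gamma v\|_2\ge\varsigma\sqrt{s/8}$. ∎

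## Appendix E. Proofs for Subweibull Linear Processes

**Proof of Proposition 8.** We use the subweibull Hanson–Wright inequality [10, 23]. For a vector $\varepsilon$ of independent coordinates as in Assumption 5, a symmetric matrix $M$ and $q\ge2$,
$$\|\varepsilon'M\varepsilon-\mathrm{tr}\,M\|_{L^q}\lesssim\sqrt q\,\|M\|_F+q^{2/\gamma}\|M\|.$$
It extends to $M=B'B$, where $B$ has countably many columns and $\|B\|_F<\infty$, by truncation and Fatou's lemma.

Let $U_t$ be one of the $3p$ sequences $X_{tj}$ and $X_{tj}\pm W_t$. On a subsample it has the form $B\varepsilon$, and $B'B$ has the same nonzero eigenvalues as its covariance $BB'$. By Fact 1, the bounds (4) apply. Take $q=2L$ and average over the subsamples to get
$$\Big\|T^{-1}\sum_{t\le T}U_t^2-\mathbb EU_1^2\Big\|_{L^{2L}}\lesssim\delta_* .$$
A maximum over $3p$ sequences costs a constant factor in this norm. Markov's inequality and the identity $4X_{tj}W_t=(X_{tj}+W_t)^2-(X_{tj}-W_t)^2$ finish the proof. ∎

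**Proof of Proposition 9.**

*Step 1: a fixed unit vector.* We show that
$$P\{v'\hat\Gamma v\le c\}\le Ce^{-cn}.\tag{11}$$
This is a small ball estimate of the type in [22]. Fix a subsample, and keep the Hartley coefficients of $v'X_t$ indexed by the set $E$ of Proposition 2(c). They form a vector $B\varepsilon$ with $\|B\|\le C$ and $\|B\|_F^2\ge cn$. Choose a finite set $I$ of columns $B_l$ carrying at least half of $\|B\|_F^2$.

Let $\bar\varepsilon$ be an independent copy of $\varepsilon$. Then
$$P\{\|B\varepsilon\|_2\le u\}^2\le P\{\|B(\varepsilon-\bar\varepsilon)\|_2\le2u\}.$$
Write $\varepsilon_l-\bar\varepsilon_l=\sigma_ly_l$, with $y_l\ge0$ and independent random signs $\sigma_l$. We have $\mathbb Ey_l^2=2$ and $\mathbb Ey_l^4\le C$. The Paley–Zygmund and Chebyshev inequalities give $P\{1\le y_l\le C\}\ge c$.

Let $I'=\{l\in I:1\le y_l\le C\}$. Since $\|B_l\|_2\le C$, Chernoff's bound gives $\sum_{l\in I'}\|B_l\|_2^2\ge cn$ except with probability $e^{-cn}$.

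Condition on such a $y$ and on the signs outside $I'$. Then $\|B(\varepsilon-\bar\varepsilon)\|_2$ is a convex $C$-Lipschitz function of the remaining signs, with second moment at least $cn$. By Talagrand's inequality [8], it deviates from its median by more than $u$ with probability at most $4e^{-cu^2}$. For $n\ge C$ its median is therefore at least $c\sqrt n$, and it falls below half of that with probability at most $4e^{-cn}$.

Thus, on each subsample, $\sum_t(v'X_t)^2\ge\|B\varepsilon\|_2^2\ge cn$ except with probability $Ce^{-cn}$. Markov's inequality for the fraction of failing subsamples gives (11).

*Step 2: sparse vectors.* By Proposition 8 and $\delta_*\le c$, we have $\max_j\hat\Gamma_{jj}\le2\Lambda$ except with probability $e^{-4L}$. Let $s'=\min(p,Ms)$ for a large constant integer $M$. On that event, $\|\hat\Gamma^{1/2}v\|_2\le\sqrt{2\Lambda s'}\,\|v\|_2$ for $s'$-sparse $v$.

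Apply (11) on $\mathcal N(s',c/\sqrt{s'})$, which has at most $e^{Cs'L}$ elements. For $n\ge CsL$, with total failure probability at most $2e^{-4L}$,
$$v'\hat\Gamma v\ge\mu\|v\|_2^2\quad\text{for all $s'$-sparse }v,$$
where $\mu>0$ does not depend on $M$.

*Step 3: the cone.* If $s'=p$ we are done. Otherwise we use Maurey's sampling argument, as in [20]. Given $v\neq0$, let $V$ be the average of $s'$ independent vectors, each equal to $\|v\|_1\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $V$ is $s'$-sparse with mean $v$. Taking expectations over $V$ alone,
$$\mu\|v\|_2^2\le\mu\,\mathbb E\|V\|_2^2\le\mathbb E\,V'\hat\Gamma V\le v'\hat\Gamma v+\frac{2\Lambda\|v\|_1^2}{s'}.$$
For $v\in\mathcal C$ and $M\ge100\Lambda/\mu$, the last term is at most $\mu\|v\|_2^2/2$. Since $\mathcal E(v)=v'\hat\Gamma v/2$, RE$(\mu/4)$ holds. ∎
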